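# K-fold CV+ and Cross-Conformal Prediction Cover with Probability at Least 1 − 2α

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distribution-free coverage of prediction sets built by $K$-fold cross-validation. The leave-one-out version of these sets, the jackknife+, covers a new response with probability at least $1-2\alpha$. For the $K$-fold versions used in practice, CV+ and cross-conformal prediction, the known guarantees lose a further additive term. This term can be of order $n^{-1/2}$ and does not shrink with $\alpha$. We prove that it is unnecessary. For exchangeable data and any symmetric learner, both methods miss with probability at most $2\lfloor\alpha(n+1)\rfloor/(n+2)<2\alpha$, whatever the number and sizes of the folds. The bound is attained for infinitely many $n$. It follows from a stochastic ordering: the cross-conformal p-value dominates a uniform variable in the second order. The ordering also gives coverage $1-2\alpha$ for repeated cross-validation and under known covariate shift. The proof bounds the least eigenvalue of an operator on the symmetric group. It requires the symmetry of the learner, without which the result is false.

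## 1 Introduction

Conformal prediction turns a learning algorithm into prediction sets with finite-sample coverage [1]. Its full version refits the model for every candidate response, and its split version withholds part of the data from training. Cross-validation offers a compromise, in which $K$ models are fitted and every observation serves for both training and calibration. The resulting methods are cross-conformal prediction [2] and its interval form, CV+ [3].

With one observation per fold, CV+ is the jackknife+. Barber, Candès, Ramdas and Tibshirani [3] proved that it has coverage at least $1-2\alpha$, and that the factor two cannot be improved. For $K$ equal folds and $n$ i.i.d. observations, their Theorem 4 combines a new bound with one of Vovk et al. [4] to give

$$
\text{coverage}\;\ge\;1-2\alpha-\min\left\{\frac{2(1-1/K)}{n/K+1},\ \frac{1-K/n}{K+1}\right\}\;\ge\;1-2\alpha-\sqrt{2/n}. \tag{1}
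$$

Later treatments retain an additive term, adjust the level, or change the procedure [5, 6, 7]. The term matters for small samples and for small $\alpha$. When $K\approx\sqrt n$, the bound (1) cannot certify an error rate below order $n^{-1/2}$ at any nominal level. To our knowledge, it has remained open whether the methods really suffer this loss.

***Why is K-fold cross-validation harder to analyze than leave-one-out?*** There are two obstacles, one for each term of the minimum in (1).

**(1) The folds are dependent.** Each fold yields a valid p-value, but each model is trained on the other folds. Allowing arbitrary dependence between these p-values costs order $K/n$.

**(2) Points in the same fold are never compared.** The jackknife+ proof counts wins in a tournament between observations. With folds, some games are missing, which costs order $1/K$.

**Contributions.** We remove the additive term from (1) entirely. We show that the cross-conformal p-value has second-order stochastic dominance over the uniform distribution (Theorem 1), and deduce coverage $1-2\alpha$ for the unmodified procedures (Theorem 2). Exchangeability of the $n+1$ observations suffices. The same proof handles unequal folds, overlapping hold-out sets that use each point equally, and covariate shift. Finally, we give examples that attain our bound exactly, and we show that the guarantee can fail for learners that see the fold labels (Theorem 3).

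## 2 Predictive Inference by Cross-Validation

### 2.1 Problem setup

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We observe $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ for $i\in[n]$, together with a test covariate $X_{n+1}$. We want a set that contains $Y_{n+1}$, at a nominal error level $\alpha\in(0,1)$. In this section, $Z_1,\dots,Z_{n+1}$ are exchangeable.

Partition $[n]$ into folds $I_1,\dots,I_K$. For each $k$, a learner receives $(Z_j)_{j\in[n]\setminus I_k}$ and returns a score function $V_k(x,y)$, with large values indicating a poor fit. The standard example is the absolute residual $V_k(x,y)=|y-\widehat\mu_k(x)|$ of a fitted regression function. All maps are assumed measurable.

### 2.2 Cross-conformal prediction and CV+

For a candidate response $y$, define the pooled rank and the p-value

$$
R(y)=\sum_{k=1}^K\sum_{i\in I_k}\mathbf 1\{V_k(Z_i)\ge V_k(X_{n+1},y)\},\qquad p(y)=\frac{1+R(y)}{n+1}. \tag{2}
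$$

The *cross-conformal set* is $\widehat C=\{y:p(y)>\alpha\}$. We write $R=R(Y_{n+1})$ and $p=p(Y_{n+1})$.

The *smoothed* cross-conformal set is a subset of $\widehat C$. Split $R(y)=R_>(y)+R_=(y)$ into strict inequalities and ties. The smoothed set replaces the numerator of $p(y)$ by $R_>(y)+U(1+R_=(y))$. Here and below, $U$ is uniform on $[0,1]$ and independent of everything else.

For absolute residuals, put $e_i=V_{k(i)}(Z_i)$, where $k(i)$ is the fold containing $i$. The *CV+ interval* $\widehat C^+$ has these endpoints:

- The upper endpoint is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of the numbers $\widehat\mu_{k(i)}(X_{n+1})+e_i$.
- The lower endpoint is the $\lceil(1-\alpha)(n+1)\rceil$-th largest of the numbers $\widehat\mu_{k(i)}(X_{n+1})-e_i$.

If this index exceeds $n$, the interval is $\mathbb R$.

### 2.3 The oracle rank

Suppose that computation were free. We could then average $R$ over all reorderings of the training sample, obtaining an *oracle rank* $R^*$. Given the unordered collection of $n+1$ observations, $R^*$ depends only on which observation is the test point. It is that point's total loss in a fractional tournament in which every pair plays, and the jackknife+ argument applies to it with no additive term.

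The computable rank $R$ is a conditionally unbiased estimate of $R^*$. By Jensen's inequality, it is more dispersed than $R^*$ in the convex order, so the oracle's guarantee does not pass to $R$. We need to bound the dispersion added by using a single partition.

### 2.4 The two existing arguments

Suppose that all folds have size $m=n/K$.

***(1) Averaging over folds.*** The mean of the $K$ split-conformal p-values is $(R+K)/(n+K)$. A mean of p-values is valid up to a factor of two [8, 9, 10]. This mean counts the test point $K$ times, whereas (2) counts it once. The difference produces the first term in (1).

***(2) Adding a test fold.*** The argument of [3] extends the test point to a fold of $m$ points. It compares points in different folds using the model that omits both folds. Each point misses $m-1$ comparisons, which produces the second term in (1). This argument needs $n+m$ exchangeable observations.

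Neither argument uses the fact that a symmetric learner cannot tell how its training set is divided into folds. Because of this fact, once the unordered data and the test point are fixed, the contribution of fold $k$ to $R$ depends only on the set of observations in that fold. We will show that the variance of a sum of such contributions is at most twice the sum of their variances, however many folds there are.

## 3 General Cross-Conformal Procedures

The proof is no longer for a wider class of procedures, which we now define.

### 3.1 Balanced hold-out designs

A *balanced design* consists of nonempty sets $I_1,\dots,I_K\subseteq[n]$ and weights $w_k>0$ such that

$$
\sum_{k:\,i\in I_k}w_k=1\qquad\text{for every } i\in[n]. \tag{3}
$$

As before, $V_k$ is trained on the observations indexed by $[n]\setminus I_k$.

| Scheme | Hold-out sets | Weights |
|---|---|---|
| $K$-fold | any partition of $[n]$ | $1$ |
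| Repeated cross-validation | the folds of $B$ partitions | $1/B$ |
| Cyclic blocks | the $n$ cyclic intervals of length $m$ | $1/m$ |
| Leave-$m$-out | all subsets of size $m$ | $1/\binom{n-1}{m-1}$ |

*Table 1: Examples of balanced designs.*

### 3.2 Weighted p-values and intervals

**Assumption 1 (Data).** For a known function $\rho\ge0$, the law of $(Z_1,\dots,Z_{n+1})$ has density proportional to $\rho(X_{n+1})$ with respect to some exchangeable probability law.

Exchangeability is the case $\rho\equiv1$. Covariate shift [11] is the case of i.i.d. training data and an independent test point whose covariate law has likelihood ratio $\rho$ with respect to the training law.

**Assumption 2 (Symmetry).** Each $V_k$ is unchanged when its training points are reordered. The learner may depend on $k$. The learners and the design may also depend on a random seed that is independent of the data.

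An order-dependent learner, such as stochastic gradient descent, is covered if each training set is shuffled independently before fitting. This is equivalent in law to sorting the training set and then applying a permutation drawn from the seed.

For $i\in I_k$, define

$$
q_{k,i}=\frac{w_k\,\rho(X_i)}{\sum_{j=1}^{n+1}\rho(X_j)},\qquad
p(y)=1-\sum_k\sum_{i\in I_k}q_{k,i}\,\mathbf 1\{V_k(Z_i)<V_k(X_{n+1},y)\}, \tag{4}
$$

and again let $\widehat C=\{y:p(y)>\alpha\}$ and $p=p(Y_{n+1})$. For absolute residuals, let $\widehat C^+=[\widehat l,\widehat u]$, where

$$
\begin{aligned}
\widehat u&=\inf\Big\{u:\ \textstyle\sum_{k,i}q_{k,i}\mathbf 1\{\widehat\mu_k(X_{n+1})+V_k(Z_i)\le u\}\ge1-\alpha\Big\},\\
\widehat l&=\sup\Big\{l:\ \textstyle\sum_{k,i}q_{k,i}\mathbf 1\{\widehat\mu_k(X_{n+1})-V_k(Z_i)\ge l\}\ge1-\alpha\Big\}.
\end{aligned}
$$

For a partition and $\rho\equiv1$, these definitions reduce to those of Section 2.2.

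## 4 Validity of Cross-Conformal Procedures: Dominance over the Uniform Law

The p-value $p$ need not be stochastically larger than $U$, because coverage $1-\alpha$ can fail. We therefore use a weaker order.

**Definition 1 (Second-order dominance).** We write $W\succeq_{(2)}U$ if $\mathbb E(c-W)_+\le\mathbb E(c-U)_+$ for every real $c$.

Such variables are called p\*-values [12]. When $\mathbb EW=1/2$, the condition says that $W$ is dominated by $U$ in the convex order.

**Theorem 1.** *Under Assumptions 1 and 2, every balanced design satisfies*

$$
\frac{n+1}{n+2}\;p\;\succeq_{(2)}\;U .
$$

For exchangeable data and a partition, the left side is $(R+1)/(n+2)$. Averaging over folds gives the same ordering for $(R+K)/(n+K)$. Thus the test point needs to be counted only once.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every balanced design and every $\alpha\in(0,1)$.*

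*(i) The cross-conformal set satisfies*

$$
\mathbb P(Y_{n+1}\in\widehat C)\;\ge\;1-2\alpha\,\frac{n+1}{n+2}\;>\;1-2\alpha .
$$

*For absolute residuals, so does the CV+ interval $\widehat C^+$.*

*(ii) If the data are exchangeable and the design is a partition, each of these sets misses $Y_{n+1}$ with probability at most*

$$
\frac{2\lfloor\alpha(n+1)\rfloor}{n+2}. \tag{5}
$$

*In this case the smoothed cross-conformal set also satisfies the bound in (i).*

*(iii) The randomized set $\{y:p(y)>2\alpha U\}$ has coverage at least $1-\alpha$.*

Parts (i) and (ii) show that the coverage guarantee of the jackknife+ is available with $K$ model fits in place of $n$, for every $K$. Part (iii) applies the randomized test for p\*-values from [12]. Table 2 shows the size of the improvement.

| $n$ | $K$ | $\alpha$ | Miscoverage bound from (1) | Bound (5) |
|---|---|---|---|---|
| 100 | 10 | 0.05 | 0.182 | 0.098 |
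| 400 | 20 | 0.01 | 0.065 | 0.020 |
| 1,000 | 10 | 0.001 | 0.0198 | 0.0020 |
| 10,000 | 100 | 0.001 | 0.0118 | 0.0020 |

*Table 2: Guarantees for the same CV+ interval.*

The proof of Theorem 1 pairs each comparison with the one obtained by exchanging the held-out point and the test point. This bounds the contribution of any event to the expected rank from below by a quadratic form on the symmetric group. On functions of the test point alone, the form has the eigenvalues $n$ and $-1$ of a complete graph. This part corresponds to the oracle of Section 2.3. On the orthogonal complement, every eigenvalue is at least $-2$, because exchanging two training points changes at most two folds.

**Key limitations.** Our guarantees are marginal over the training data and the test point. The design must be balanced, which generally excludes independently drawn hold-out sets. Under covariate shift, $\rho$ must be known. Finally, Assumption 2 excludes folds chosen by looking at the data, and learners that reuse the outer fold labels for tuning.

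## 5 Worst-Case Examples

The next result shows that the bound is sharp and that symmetry is needed. All three parts use $K$ folds of equal size $m=n/K$.

**Theorem 3.**

*(i) Let $K=2$, let $m$ be odd, and let $\alpha=j/(n+1)$ for an even integer $2\le j\le m+1$. There are exchangeable data and one deterministic symmetric learner, used on both folds, for which CV+ has miscoverage exactly $2j/(n+2)$.*

*(ii) Fix $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1)$. For all sufficiently large $K$ and every $m$, there are i.i.d. data and a randomized symmetric learner for which CV+ has miscoverage at least $2\alpha(1-\varepsilon)^2$.*

*(iii) There is a universal $c>0$ with the following property. For every $K\ge2$ and $m\ge1$, there are exchangeable data and learners that use the fold labels of their training points, for which CV+ at level $\alpha=1/(n+1)$ has miscoverage at least $c\,\alpha\log K$.*

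Part (i) gives equality in (5). Part (ii) records the known effect of unstable learners [3, 13] in a form that holds for every fold size. Part (iii) shows that, without symmetry, no constant multiple of $\alpha$ bounds the miscoverage.

## 6 Conclusions

CV+ and cross-conformal prediction have coverage at least $1-2\alpha$ for every choice of folds. The additive term in earlier guarantees can be dropped with no change to either method. The reason is that the pooled rank, with the test point counted once, already dominates the uniform law in the second order. The same conclusion holds for repeated cross-validation and under known covariate shift.

## Appendix A: Technical Proofs

### A.1 Operators on the symmetric group

Fix a balanced design and write $m_k=|I_k|$. Let $G$ be the permutation group of $[n+1]$, and let $\mathsf E$ denote the uniform average over $\sigma\in G$. For real functions on $G$, put $\langle f,g\rangle=\mathsf E[fg]$.

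For $\pi\in G$, define $(T_\pi f)(\sigma)=f(\sigma\pi)$. These operators are orthogonal, and $T_\pi T_{\pi'}=T_{\pi\pi'}$. The average of $T_\pi$ over a subgroup is the orthogonal projection onto the functions invariant under that subgroup. We use three such projections.

| Projection | Subgroup |
|---|---|
| $P$ | $H=\mathrm{Sym}([n])$ |
| $P_k$ | $H_k=\mathrm{Sym}(I_k)\times\mathrm{Sym}([n]\setminus I_k)$ |
| $Q_k$ | $H_k^+=\mathrm{Sym}(I_k\cup\{n+1\})\times\mathrm{Sym}([n]\setminus I_k)$ |

The range of $P$ consists of the functions of $\sigma(n+1)$. Since $H_k$ is contained in both $H$ and $H_k^+$, we have $P_kP=P$ and $P_kQ_k=Q_k$.

Let $\tau_i=T_{(i\ n+1)}$. The left cosets of $H_k$ in $H_k^+$ are determined by the image of $n+1$. They are $H_k$ itself and $(i\ \,n+1)H_k$ for $i\in I_k$. Hence

$$
\sum_{i\in I_k}\tau_iP_k=(m_k+1)Q_k-P_k. \tag{A.1}
$$

Define

$$
A=\sum_kw_k\sum_{i\in I_k}\tau_iP_k=\sum_kw_k\big[(m_k+1)Q_k-P_k\big]. \tag{A.2}
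$$

The second expression shows that $A$ is self-adjoint. Left multiplication by $P_k$ leaves the right side of (A.1) unchanged, so

$$
\langle f,Af\rangle=\sum_kw_k\sum_{i\in I_k}\langle P_kf,\tau_iP_kf\rangle. \tag{A.3}
$$

### A.2 Useful lemmas

The first lemma is known [9, 12]. Its hinge bound is also used in [14, Theorem 3] to obtain conformal coverage from convex dominance.

**Lemma A1 (From dominance to tails).** *Let $W\ge0$ satisfy $W\succeq_{(2)}U$, with $U$ independent of $W$. For every $a>0$,*

$$
\mathbb P(W\le a)\le2a,\qquad \mathbb P(W\le2aU)\le a .
$$

*Proof.* We have $\mathbb E(2a-W)_+\le\mathbb E(2a-U)_+\le2a^2$. The first claim follows from $\mathbf 1\{W\le a\}\le(2a-W)_+/a$. The second follows from $\mathbb P(W\le2aU\mid W)=(2a-W)_+/(2a)$. ∎

The next lemma is a variance form of the Brascamp–Lieb inequalities for permutations in [15, 16]. We prove it directly, using their idea of commuting with the transposition Laplacian.

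**Lemma A2 (Variance explained by the folds).** *If $Pf=0$, then $\sum_kw_k\|P_kf\|^2\le2\|f\|^2$.*

*Proof.* For $1\le a<b\le n$, put $D_{ab}=\mathrm{Id}-T_{(a\,b)}$, and let $\Delta=\sum_{a<b}D_{ab}$. Each $D_{ab}$ is self-adjoint and satisfies $D_{ab}^2=2D_{ab}$. Therefore

$$
\langle g,\Delta g\rangle=\tfrac12\sum_{a<b}\|D_{ab}g\|^2. \tag{A.4}
$$

Transpositions generate $H$, so the kernel of $\Delta$ is the range of $P$.

Conjugation by an element of $H$ permutes the transpositions of $[n]$. Thus $\Delta$ commutes with $T_\pi$ for $\pi\in H$, and hence with every $P_k$. The eigenspaces of $\Delta$ are mutually orthogonal and preserved by every $P_k$. It therefore suffices to prove the lemma when $\Delta f=\lambda f$ with $\lambda>0$.

Put

$$
f_k=P_kf,\qquad h=\sum_kw_kf_k,\qquad N=\sum_kw_k\|f_k\|^2=\langle f,h\rangle .
$$

The functions $f_k$ and $h$ lie in the same eigenspace as $f$.

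If $I_k$ contains both or neither of $a,b$, then $(a\,b)\in H_k$, so $D_{ab}f_k=0$. By (3), the remaining indices $k$ have total weight at most two. The Cauchy–Schwarz inequality gives

$$
\|D_{ab}h\|^2\le2\sum_kw_k\|D_{ab}f_k\|^2 .
$$

Summing over $a<b$ and using (A.4), we obtain $\lambda\|h\|^2\le2\lambda N$. Consequently $N\le\|f\|\,\|h\|\le\|f\|\sqrt{2N}$, which gives $N\le2\|f\|^2$. ∎

**Lemma A3 (Least eigenvalue).** *Every $f:G\to\mathbb R$ satisfies*

$$
\langle f,Af\rangle\ge(n+2)(\mathsf Ef)^2-2\,\mathsf E[f^2].
$$

*Proof.* First let $g(\sigma)=\phi(\sigma(n+1))$ be in the range of $P$. Then $P_kg=g$ for every $k$, and (3) gives

$$
(Ag)(\sigma)=\sum_{i=1}^n(\tau_ig)(\sigma)=\sum_{i=1}^n\phi(\sigma(i))=(n+1)\,\mathsf Eg-g(\sigma).
$$

So $A$ acts as $n$ on constants and as $-1$ on the mean-zero functions in the range of $P$. Being self-adjoint, it also preserves $\ker P$.

For $g\in\ker P$, equation (A.2) and Lemma A2 give

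$$
\langle g,Ag\rangle=\sum_kw_k\big[(m_k+1)\|Q_kg\|^2-\|P_kg\|^2\big]\ge-2\|g\|^2 .
$$

Now decompose $f=\mathsf Ef+f_1+f_2$, where $f_1=Pf-\mathsf Ef$ and $f_2=f-Pf$. The three terms lie in mutually orthogonal subspaces, each preserved by $A$. Hence

$$
\langle f,Af\rangle\ge n(\mathsf Ef)^2-\|f_1\|^2-2\|f_2\|^2\ge n(\mathsf Ef)^2-2\big(\mathsf E[f^2]-(\mathsf Ef)^2\big).\qquad∎
$$

### A.3 Proof of Theorem 1

Put $W=\frac{n+1}{n+2}\,p$. We must show that $\mathbb E(c-W)_+\le\mathbb E(c-U)_+$ for every real $c$. By conditioning on the seed, we may assume that the design and the learners are deterministic.

*Step 1 (reduction to a random permutation).* Rescaling $\rho$ does not change $p$. We may therefore assume that the data have density exactly $\rho(X_{n+1})$ with respect to an exchangeable law, whose expectation we denote by $\mathbb E_0$.

For $z=(z_1,\dots,z_{n+1})$ with $z_j=(x_j,y_j)$, let

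$$
z_\sigma=(z_{\sigma(1)},\dots,z_{\sigma(n+1)}),\qquad \bar\rho(z)=\frac1{n+1}\sum_{j=1}^{n+1}\rho(x_j).
$$

When $\bar\rho(z)>0$, put $r_i(\sigma)=\rho(x_{\sigma(i)})/\bar\rho(z)$ and $r=r_{n+1}$. Then $\mathsf Er=1$ and $\sum_{i=1}^{n+1}r_i=n+1$.

By exchangeability, every bounded function $\Phi$ of the data $Z=(Z_1,\dots,Z_{n+1})$ satisfies

$$
\mathbb E\,\Phi(Z)=\mathbb E_0\big[\rho(X_{n+1})\Phi(Z)\big]=\mathbb E_0\Big[\bar\rho(Z)\,\mathsf E\big[r(\sigma)\Phi(Z_\sigma)\big]\Big],
$$

where samples with $\bar\rho=0$ contribute zero. Also $\mathbb E_0\bar\rho(Z)=1$. It thus suffices to fix $z$ with $\bar\rho(z)>0$, regard $W=W(z_\sigma)$ as a function on $G$, and prove

$$
\mathsf E[r\,(c-W)_+]\le\mathbb E(c-U)_+. \tag{A.5}
$$

For $i\in I_k$, let $J_{k,i}(\sigma)$ be the indicator of $V_k(Z_i)\ge V_k(Z_{n+1})$ when the data are $z_\sigma$. Put $L_k=\sum_{i\in I_k}r_iJ_{k,i}$. By (3) and (4),

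$$
(n+2)W=r+\sum_kw_kL_k. \tag{A.6}
$$

We use only two properties of the scores.

**(a)** $L_k$ is invariant under $H_k$. Such a permutation fixes the test point, reorders the training points of $V_k$, and reorders the terms of $L_k$. By Assumption 2, it does not change $V_k$.

**(b)** $J_{k,i}+\tau_iJ_{k,i}\ge1$ for $i\in I_k$. Exchanging positions $i$ and $n+1$ leaves the training set of $V_k$ unchanged and reverses the comparison.

*Step 2 (pairing the comparisons).* Let $F:G\to[0,1]$ be arbitrary. Put $g_k=P_kF$, which also takes values in $[0,1]$, and put $f=rF$. Since $r$ is $H_k$-invariant, $P_kf=rg_k$. By (a),

$$
\mathsf E[rFL_k]=\mathsf E[rg_kL_k]=\sum_{i\in I_k}\mathsf E[r\,r_i\,g_kJ_{k,i}].
$$

We have $\tau_ir=r_i$, and the product $rr_i$ is invariant under $\tau_i$. Using (b), and then $\min(s,t)\ge st$ for $s,t\in[0,1]$, we get

$$
\begin{aligned}
2\,\mathsf E[rr_i\,g_kJ_{k,i}]
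&=\mathsf E\big[rr_i\big(g_kJ_{k,i}+(\tau_ig_k)(\tau_iJ_{k,i})\big)\big]\\
&\ge\mathsf E\big[rr_i\min(g_k,\tau_ig_k)\big]\\
&\ge\mathsf E\big[rr_i\,g_k\,\tau_ig_k\big]=\langle P_kf,\tau_iP_kf\rangle .
\end{aligned}
$$

Multiplying by $w_k$, summing over $k$ and $i$, and applying (A.3) gives

$$
2\,\mathsf E\Big[rF\sum_kw_kL_k\Big]\ge\langle f,Af\rangle. \tag{A.7}
$$

*Step 3 (the spectral bound).* By Lemma A3 and $F^2\le F$,

$$
\langle f,Af\rangle\ge(n+2)(\mathsf E[rF])^2-2\,\mathsf E[r^2F].
$$

Add $2\,\mathsf E[r^2F]$ to both sides of (A.7) and use (A.6). This yields

$$
\mathsf E[rFW]\ge\tfrac12(\mathsf E[rF])^2 .
$$

Finally, take $F=\mathbf 1\{W<c\}$ and put $x=\mathsf E[rF]\in[0,1]$. Then

$$
\mathsf E[r(c-W)_+]\le cx-\frac{x^2}2=\int_0^x(c-u)\,du\le\mathbb E(c-U)_+ ,
$$

which is (A.5). ∎

### A.4 Proof of Theorem 2

Let $W=\frac{n+1}{n+2}\,p$, as above.

**Proof of statement (i).** The event $Y_{n+1}\notin\widehat C$ is the event $W\le\alpha\frac{n+1}{n+2}$. Theorem 1 and Lemma A1 give the bound.

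For CV+, suppose that $y>\widehat u$. Then pairs $(k,i)$ of total mass at least $1-\alpha$ satisfy

$$
V_k(Z_i)<y-\widehat\mu_k(X_{n+1})\le V_k(X_{n+1},y).
$$

By (4), $p(y)\le\alpha$. The case $y<\widehat l$ is symmetric. Hence $\widehat C\subseteq\widehat C^+$, as in [3].

**Proof of statement (ii).** Here $R$ is an integer and $W=(R+1)/(n+2)$. Theorem 1 and Lemma A1 give

$$
\mathbb P(R+1\le j)\le\frac{2j}{n+2}\qquad\text{for all integers }j\ge0, \tag{A.8}
$$

the case $j=0$ being trivial. Taking $j=\lfloor\alpha(n+1)\rfloor$ proves (5).

For the smoothed set, attach independent uniform tags $\xi_1,\dots,\xi_{n+1}$ to the observations. Let $R'$ be the rank obtained by comparing the pairs $(V_k(Z_i),\xi_i)$ lexicographically. The tagged data are exchangeable, and properties (a) and (b) of Section A.3 still hold. Thus (A.8) holds for $R'$.

Each training point appears in exactly one comparison. Given the untagged data and the seed, $R'$ is therefore uniform on $\{R_>,\dots,R_>+R_=\}$. It follows that $R'+U$ has the same law as $R_>+U(1+R_=)$.

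The distribution function of $R'+U$ is linear between consecutive integers. At an integer $j\ge0$, it equals $\mathbb P(R'+1\le j)\le2j/(n+2)$. Hence $\mathbb P(R'+U\le a)\le2a/(n+2)$ for every $a\ge0$. Take $a=\alpha(n+1)$.

**Proof of statement (iii).** Since $p\ge W$, Lemma A1 gives $\mathbb P(p\le2\alpha U)\le\mathbb P(W\le2\alpha U)\le\alpha$. ∎

### A.5 Proof of Theorem 3

In each example we set $Y_i\equiv0$, specify nonnegative functions $v_k(x)$, and take $\widehat\mu_k=-v_k$. The absolute residual at $x$ is then $v_k(x)$, and

$$
\widehat\mu_{k(i)}(X_{n+1})+e_i=v_{k(i)}(X_i)-v_{k(i)}(X_{n+1}).
$$

Exactly $n-R$ of these numbers are negative. If $R+1\le\alpha(n+1)$, then $n-R\ge\lceil(1-\alpha)(n+1)\rceil$. In that case the upper endpoint of CV+ is negative, and the interval misses $Y_{n+1}$.

**Proof of statement (i).** Let $(X_1,\dots,X_{n+1})$ be a uniformly random ordering of $[2m+1]$. Consider the graph whose vertices are the $m$-subsets of $[2m+1]$, with an edge between disjoint sets. Label each edge by the one element belonging to neither endpoint. A vertex $S$ has $m+1$ edges, one with each label $t\notin S$. The contents of the two folds form a uniformly random edge, whose label is $X_{n+1}$.

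Petersen's theorem [17] states that a regular graph of even degree splits into edge-disjoint spanning 2-regular subgraphs. Since $m+1$ is even, we can choose $j/2$ such subgraphs, indexed by $a=0,\dots,j/2-1$. Orient each of their cycles.

Each vertex $S$ now numbers its edges. In subgraph $a$, its outgoing edge receives $a$ and its incoming edge receives $j-1-a$. Its remaining edges receive $j,\dots,m$ in any fixed order. Through the edge labels, this defines a bijection

$$
h_S:[2m+1]\setminus S\to\{0,\dots,m\}.
$$

When trained on the set $S$, the learner returns $v(x)=m+1-h_S(x)$ for $x\in[2m+1]\setminus S$, and zero elsewhere. This learner is deterministic and symmetric.

Suppose that the folds contain $S$ and $S'$ and the test value is $t$. The complement of $S$ is $S'\cup\{t\}$. Under the model trained on $S$, exactly $h_S(t)$ held-out scores are therefore at least the test score. Hence $R=h_S(t)+h_{S'}(t)$.

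This sum equals $j-1$ on every edge of the chosen subgraphs. These edges form a fraction $j/(m+1)=2j/(n+2)$ of all edges, so the miscoverage is at least this fraction. Theorem 2(ii) gives equality.

**Proof of statement (ii).** Let the $X_i$ be i.i.d. uniform on $[0,1]$, and put $\beta=2\alpha(1-\varepsilon)$. On fold $k$, the learner draws an independent uniform $\theta_k$ and returns

$$
v_k(x)=\mathbf 1\{x\le\beta\}\,\big(1+\operatorname{frac}(x/\beta+\theta_k)\big),
$$

where $\operatorname{frac}$ is the fractional part.

Condition on $X_{n+1}=x\le\beta$. The contributions of the folds to $R$ are independent, and each comparison has mean $\beta/2$. So $R/n$ is an average of $K$ independent $[0,1]$-valued variables, with mean $\alpha(1-\varepsilon)$ and variance at most $1/(4K)$.

Since $n\ge K$, Chebyshev's inequality shows that $R/n\le\alpha-1/n$ with conditional probability at least $1-\varepsilon$, once $K$ exceeds a threshold depending only on $\alpha$ and $\varepsilon$. This event implies $R+1\le\alpha(n+1)$. The miscoverage is therefore at least $\beta(1-\varepsilon)=2\alpha(1-\varepsilon)^2$.

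**Proof of statement (iii).** Let $(X_1,\dots,X_{n+1})$ be a uniformly random ordering of $[n+1]$. It determines a uniformly random *configuration* $(S_1,\dots,S_K,t)$, consisting of the contents of the folds and the test value. Join two configurations if they differ by exchanging the test value with an element of one fold. The resulting graph is $n$-regular.

Two neighbors of a configuration that arise from different folds differ in both of those folds, so they are not adjacent. Each neighborhood therefore spans at most $K\binom m2\le n^2/K$ edges.

Alon, Krivelevich and Sudakov [18] proved the following. If a graph has maximum degree $D$ and every neighborhood spans at most $D^2/s$ edges, where $2\le s\le D^2$, then its chromatic number is at most $CD/\log s$ for a universal constant $C$. Our graph thus has an independent set $\mathcal I$ containing at least a fraction $\log K/(Cn)$ of the configurations.

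The learner for fold $k$ sees the labelled sets $(S_l)_{l\ne k}$. Exactly $m+1$ configurations agree with this information, and they are pairwise adjacent. At most one belongs to $\mathcal I$. If there is one, the learner gives score $1$ to its test value and $0$ to all other values. Otherwise it returns the zero function.

When the true configuration lies in $\mathcal I$, every model gives score $1$ to the test point and $0$ to its held-out points. Then $R=0$, and CV+ misses at level $\alpha=1/(n+1)$. This happens with probability at least $C^{-1}\alpha\log K$. ∎

## Appendix B: Literature Review

The related work falls into three groups: guarantees for cross-validated prediction, stochastic orders for p-values, and inequalities on the symmetric group.

**(1) Cross-validated prediction.** Vovk [2] introduced cross-conformal prediction. Linusson et al. [13] showed that its calibration depends on the stability of the learner. The two bounds in (1) are due to Vovk et al. [4] and Barber et al. [3], and [5] gives a textbook account. Gasparin and Ramdas [6] construct smaller sets by changing how the fold-wise p-values are combined. Our theorem concerns the original pooled rule.

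Under covariate shift, Prinster et al. [19] proved coverage $1-2\alpha$ for the weighted jackknife+. Their guarantee for weighted CV+ [20] has an additive term, which Theorem 2 removes for standard covariate shift. We do not treat their feedback setting. Training-conditional coverage is a separate question, studied in [21].

**(2) Stochastic orders for p-values.** The factor two for averaged p-values goes back to Rüschendorf [8] and Meng [9], and is developed in [10]. Wang [12] introduced p\*-values and the randomized test used in Theorem 2(iii). The closest work to Theorem 1 is [7], which analyzes the jackknife+ through p\*-values. Its appendix extends this view to $K$ folds at an adjusted level, which equals $\alpha$ when $K=n$. The use of this order is therefore not new. What we add is that the unadjusted $K$-fold p-value satisfies it.

**(3) Inequalities on the symmetric group.** Carlen, Lieb and Loss [15] proved a Brascamp–Lieb inequality with exponent two for the coordinates of a random permutation. Barthe et al. [16] extended the method to blocks of coordinates, and Lemma A2 follows their approach. Bounding the size of a set through a least eigenvalue is the method of Hoffman's ratio bound, which Lovász [22] applied to Kneser graphs. The pairing of comparisons comes from the tournament argument of [3]. Our proof connects these tools through the operator (A.2), whose least eigenvalue is at least $-2$ for every balanced design.
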